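# Continuous Newton Method with Simultaneous Inversion: Kantorovich's Condition for Every Gain and a Dichotomy for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified continuous Newton method (MCNM) solves $\varphi(x)=0$ in a Hilbert space by the flow $\dot x=-Y\varphi(x)$, while a second equation drives $Y$ towards $\varphi'(x)^{-1}$. Airapetyan proved convergence when the gain in the second equation is large enough. For Lipschitz $\varphi'$ we prove a theorem which contains his and which needs no lower bound on the gain under Kantorovich's condition $h\le 1/2$. Here $h=k\|\varphi'(x_0)^{-1}\|^2\|\varphi(x_0)\|$, $k$ is the Lipschitz constant, and $Y(0)$ may be $\varphi'(x_0)^{-1}$ or $0$. The constant $1/2$ is optimal, and for $h<1/2$ the error has the exact order $e^{-t}$.

We then consider maps with $\|\varphi'(x)^{-1}\|\le\beta$ in the whole space and with $\varphi'$ Lipschitz on bounded sets. The one-sided form of MCNM converges from all initial data if its gain exceeds $\beta^2$, and this threshold is optimal up to an absolute factor. For Airapetyan's two-sided form, no gain guarantees convergence on this class of maps.

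AMS: 65J15, 58C15, 34D23

KEY WORDS: Continuous Newton method, inversion-free method, Kantorovich condition, global convergence, averaging.

## 1 Introduction

Let $H$ be a real or complex Hilbert space and $L(H)$ the space of bounded linear operators in $H$. We look for a solution of
$$\varphi(x)=0,\tag{1.1}$$
where $\varphi$ is a Fréchet differentiable operator in $H$. Throughout, $x_0$ is the initial point, $\eta=\|\varphi(x_0)\|>0$, and $B(x_0,r)$ is the open ball of radius $r$ about $x_0$.

Along Gavurin's continuous Newton method (CNM) [5],
$$\dot x=-\varphi'(x)^{-1}\varphi(x),\qquad x(0)=x_0,\tag{1.2}$$
the norm of the residual is exactly $\eta e^{-t}$, but the derivative must be inverted at every point. To avoid this, one can compute an approximate inverse together with $x$. For iterations this idea appears in Ulm [13], and for differential equations in [2], [6]. We study the system
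$$\begin{cases}\dot x=-Y\varphi(x),\\ \dot Y=aA^*(I-AY)+b(I-YA)A^*,\qquad A=\varphi'(x),\end{cases}\qquad x(0)=x_0,\quad Y(0)=Y_0\in L(H),\tag{1.3}$$
with constant gains $a>0$, $b\ge0$, and we put $\gamma=a+b$. The choice $a=b=\rho^2$ is the MCNM of Airapetyan [1]. The one-sided choice $a=1$, $b=0$ is the method of Ramm, Smirnova and Favini [12].

To describe the known results, let $\|\varphi''\|\le k$ and $\|\varphi'(x)^{-1}\|\le\beta_r$ in $B(x_0,r)$, and put $\beta=\max\{\beta_r,\|Y_0\|\}$ and $\epsilon_0=\|I-\varphi'(x_0)Y_0\|$. Theorem 3.1 of [1] gives exponential convergence for $a=b=\rho^2$ if
$$\epsilon_0\le\epsilon<1,\qquad r>\frac{\beta\eta}{1-\epsilon},\qquad 2\rho^2\epsilon>k\beta^2\beta_r^2\sup_{B(x_0,r)}\|\varphi\|.\tag{1.4}$$
The rate obtained there is $e^{-(1-\epsilon)t}$. Theorem 2.6 of [12] gives the rate $e^{-(1-\epsilon_0)t/2}$ for $a=1$, $b=0$, under hypotheses which imply
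$$\epsilon_0<1,\qquad r\ge\frac{2\sigma\eta}{1-\epsilon_0},\qquad 8kM_1\beta_r^2\sigma^3\eta\le(1-\epsilon_0)^2.\tag{1.5}$$
Here $M_1$ bounds $\|\varphi'\|$ in the ball and $\sigma=M_1\beta_r^2+\|Y_0\|$. A local theorem for the same system is [10, Theorem 6.2], and a regularized version is treated in [11]. Both (1.4) and (1.5) require $Y_0$ to approximate the inverse, and both require $k\eta$ to be small relative to the gain. We know of no earlier theorem for (1.3) without these requirements.

We obtain three results.

* Theorem 2.2 covers both (1.4) and (1.5) and raises their rates to the rate $e^{-t}$ of CNM. It also gives convergence for *all* gains under Kantorovich's condition with the optimal constant, even from $Y_0=0$.
* Theorem 3.1 shows that for $b=0$ the gain need not depend on $k$ or $\eta$. If $\|\varphi'(x)^{-1}\|\le\beta$ everywhere, $\varphi'$ is Lipschitz on bounded sets and $a>\beta^2$, then every solution of (1.3) converges.
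* Theorem 3.2 shows that this global statement fails for every $b>0$. In that case the admissible size of $k\eta$ given by Theorem 2.2 is optimal up to a factor depending only on $b/a$.

Section 2 contains the semilocal results and Section 3 the global ones. All proofs are collected in Section 4.

## 2 MCNM with Arbitrary Gains

If $\varphi'$ is Lipschitz in a ball, then $\varphi$ and $\varphi'$ extend continuously to the closed ball. We use these extensions without comment.

**Definition 2.1** *MCNM converges with Newton's rate if the solution of (1.3) exists on $[0,\infty)$, $x(t)$ tends to a solution $x^*$ of (1.1), $Y(t)\to\varphi'(x^*)^{-1}$ in $L(H)$, and for some $c_1,c_2>0$*
$$c_1e^{-t}\le\|x(t)-x^*\|\le c_2e^{-t},\qquad t\ge0 .$$

We measure the quality of an approximate inverse $Y$ of $A$ by
$$p(A,Y,\mu)=\sup_{\|v\|=1}\big(\|(I-AY)v\|+\mu\|Yv\|\big),\qquad\mu\ge0.\tag{2.1}$$
The two terms are evaluated on the same vector. If $\mu\|A^{-1}\|\le1$, then $p\le1$ on the whole segment from $Y=0$ to $Y=A^{-1}$.

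**Condition F.** *There are numbers $r,k,\mu_0>0$ and $\nu\in[0,\mu_0]$ such that, with $\mu(s)=\max\{\mu_0-ks,\nu\}$,*

*1) $\varphi'$ is Lipschitz with constant $k$ in $B(x_0,r)$;*

*2) $\|\varphi'(x_0)^{-1}\|\le1/\mu_0$ and $p(\varphi'(x_0),Y_0,\mu_0)\le1$;*

*3) $\eta\le\int_0^r\mu(s)\,ds$;*

*4) either $\nu=0$, or there is $\beta\in(0,1/\nu]$ such that $\|Y_0\|\le\beta$, $\|\varphi'(x)^{-1}\|\le\beta$ in $B(x_0,r)$, and*
$$k\eta<\frac{\mu_0^2-\nu^2}{2}+\frac{\gamma(1-\beta\nu)}{\beta^4}.\tag{2.2}$$

For $\nu=0$ the gains do not enter this condition. Let $r_*\le r$ be the least number with $\int_0^{r_*}\mu(s)\,ds=\eta$, and let $\mu_*=\mu(r_*)$. We denote the length of the trajectory by $s(t)=\int_0^t\|\dot x(\tau)\|\,d\tau$.

**Theorem 2.2** *Under Condition F:*

*1) problem (1.3) has a unique solution on $[0,\infty)$, $x(t)\in B(x_0,r)$, and*
$$s(t)\le r_*(1-e^{-t}),\qquad p\big(\varphi'(x(t)),Y(t),\mu(s(t))\big)\le1,\qquad\|\varphi(x(t))\|\le\int_{s(t)}^{r_*}\mu(s)\,ds;\tag{2.3}$$

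*2) $x(t)$ tends to a solution $x^*$ of (1.1), and $\|x^*-x_0\|\le r_*$;*

*3) if $\mu_*>0$, then MCNM converges with Newton's rate, and*
$$\|x(t)-x^*\|\le\frac{\eta}{\mu_*}\exp\Big(\frac{\mu_*+kr_*}{\gamma\mu_*^3}-t\Big).\tag{2.4}$$

The case $\nu=0$ gives an analog of Kantorovich's theorem [8].

**Corollary 2.3** *Let $\varphi'$ be Lipschitz with constant $k>0$ in $B(x_0,r)$, let $\beta_0=\|\varphi'(x_0)^{-1}\|<\infty$, and suppose that*
$$h:=k\beta_0^2\eta\le\frac12,\qquad r\ge\frac{2\beta_0\eta}{1+\sqrt{1-2h}} .$$
*Let $Y_0=c\,\varphi'(x_0)^{-1}$ with $0\le c\le1$. Then for all $a>0$, $b\ge0$ the trajectory $x(t)$ stays in $B(x_0,r)$ and tends to a solution of (1.1). If $h<1/2$, MCNM converges with Newton's rate.*

**Remark 2.4** a) With $c=0$ no operator is ever inverted.

b) Neither the constant nor the radius can be improved. The real function $\eta+x/\beta_0+kx^2/2$ has no zero if $h>1/2$. If $h\le1/2$, its nearest zero lies at exactly the stated distance from $x_0=0$.

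c) In [1, Theorem 2.2], CNM is shown to converge if $2k\alpha_0\beta_0<1$ and $r\ge2\alpha_0$, where $\alpha_0=\|\varphi'(x_0)^{-1}\varphi(x_0)\|$. For the equivalent equation $\varphi'(x_0)^{-1}\varphi(x)=0$ the numbers $k,\beta_0,\eta$ become $k\beta_0,1,\alpha_0$. Hence MCNM, applied to this equation with $Y_0=I$, converges with Newton's rate under precisely those conditions, whatever the gains.

The case $\nu>0$ shows how much the gain adds to the Kantorovich region.

**Corollary 2.5** *Let $\varphi'$ be Lipschitz with constant $k>0$ and $\|\varphi'(x)^{-1}\|\le\beta$ in $B(x_0,r)$, and let $\|Y_0\|\le\beta$. Let $0\le\epsilon_0\le\epsilon<1$, and assume that $\|I-\varphi'(x_0)Y_0\|\le\epsilon_0$ or that $Y_0=0$. If*
$$r\ge\frac{\beta\eta}{1-\epsilon},\qquad k\beta^2\eta<\frac{(1-\epsilon_0)^2-(1-\epsilon)^2}{2}+\frac{\gamma\epsilon}{\beta^2},\tag{2.5}$$
*then $x(t)$ stays in $B(x_0,r)$ and MCNM converges with Newton's rate. In particular, if the assumptions on $\varphi'$ hold in all of $H$ and $Y_0$ is $\varphi'(x_0)^{-1}$ or $0$, it suffices that*
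$$k\beta^2\eta<\frac12+\frac{\gamma}{\beta^2}.\tag{2.6}$$

**Corollary 2.6** *In the notation of Section 1, assume (1.4) with $a=b=\rho^2$, or assume (1.5) with $a=1$, $b=0$ and put $\epsilon=(1+\epsilon_0)/2$. Then $x(t)\in B(x_0,r)$ and $\|I-\varphi'(x(t))Y(t)\|\le\epsilon$ for all $t\ge0$, and MCNM converges with Newton's rate.*

Corollary 2.6 contains every assertion of [1, Theorem 3.1].

## 3 Global Convergence of MCNM

The next condition places no restriction on the size of the Lipschitz constant.

**Condition G.** *For some $\beta>0$ one of the following holds:*

*1) $\varphi$ is defined on $H$, $\varphi'$ is Lipschitz on bounded sets, and $\|\varphi'(x)^{-1}\|\le\beta$ for all $x\in H$; the initial data $x_0$, $Y_0$ are arbitrary;*

*2) $\varphi'$ is Lipschitz and $\|\varphi'(x)^{-1}\|\le\beta$ in $B(x_0,r)$, $\|Y_0\|\le\beta$, and*
$$r>\beta\Big(\eta+\sqrt{\eta^2+a^{-1}\|Y_0\varphi(x_0)\|^2}\Big).\tag{3.1}$$

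**Theorem 3.1** *Let $b=0$. If Condition G holds and $a>\beta^2$, then MCNM converges with Newton's rate.*

For $Y_0=0$, inequality (3.1) reads $r>2\beta\eta$. For $\|Y_0\|\le\beta$ and $a>\beta^2$ it follows from $r\ge(1+\sqrt2)\beta\eta$.

Neither assumption on the gains can be dropped. Let $\mathcal F(\beta)$ be the class of $C^\infty$ diffeomorphisms $\varphi$ of $\mathbb R^3$ which have bounded first and second derivatives and satisfy $\|\varphi'(x)^{-1}\|\le\beta$ everywhere.

**Theorem 3.2** *1) There is an absolute constant $c_0>0$ such that, if $b=0$ and $0<a\le c_0\beta^2$, then for some $\varphi\in\mathcal F(\beta)$ system (1.3) has a periodic solution with nonconstant $x(t)$.*

*2) For any $a,b,\beta>0$ there is $\varphi\in\mathcal F(\beta)$ for which (1.3) has a solution with $\|x(t)\|\to\infty$.*

*3) Fix the ratio $b/a>0$. There are constants $\beta,k,C$, depending only on this ratio, with the following property. For every $\gamma>0$ there are $\varphi\in\mathcal F(\beta)$ with $\|\varphi''\|\le k$ and a point $x_0$ with $\eta\le C(1+\gamma)$ such that the solution with $Y_0=\varphi'(x_0)^{-1}$ satisfies $\|x(t)\|\to\infty$.*

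**Remark 3.3** Thus, in the family (1.3), gains which ensure global convergence on all of $\mathcal F(\beta)$ exist if and only if $b=0$. For a fixed ratio $b/a>0$, and in particular for the system of [1], part 3 shows that the right-hand side of (2.6) has the correct order for all $\gamma$. We do not determine the best constant factor in (2.6) or in the inequality $a>\beta^2$.

## 4 Proofs

### 4.1 Auxiliary lemmas

Let $F(A,Y)$ be the right-hand side of the second equation in (1.3). Along a solution we write
$$A(t)=\varphi'(x(t)),\qquad\lambda=\varphi(x),\qquad\ell=\|\lambda\|,\qquad\Lambda=I-AY .$$
Then
$$\dot\lambda=-\lambda+\Lambda\lambda,\qquad\dot s=\|Y\lambda\|.\tag{4.1}$$
The first equation is linear in $\lambda$, so $\ell$ never vanishes.

The right-hand side of (1.3) is locally Lipschitz, so local solutions exist and are unique. A solution can be continued past a finite time if $Y$ stays bounded and $x$ stays in a smaller concentric ball of a ball where $\varphi'$ is Lipschitz, because $\dot x$ and $\dot Y$ are then bounded.

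By $D^+$ we denote the upper right Dini derivative. We use the following comparison principle: if $f$ is continuous, $f(t_0)\le0$, and $D^+f\le0$ wherever $f>0$, then $f\le0$ for $t\ge t_0$.

The main point of the proof of Theorem 2.2 is part 3 of the next lemma.

**Lemma 4.1** *Let $A,Y\in L(H)$, $\|A^{-1}\|\le1/m$ and $Y_\tau=Y+\tau F(A,Y)$. For small $\tau>0$:*

*1) if $\|Y\|\ge1/m$, then $\|Y_\tau\|\le\|Y\|-\tau\gamma m^2(\|Y\|-1/m)+O(\tau^2)$;*

*2) $\|I-AY_\tau\|\le(1-\tau\gamma m^2)\|I-AY\|$;*

*3) if $0\le\mu\le m$ and $p:=p(A,Y,\mu)>1$, then $p(A,Y_\tau,\mu)\le p-\tau\gamma m(m-\mu)+O(\tau^2)$.*

**Proof.** The three left-hand sides are convex in $Y_\tau$, and
$$Y_\tau=\frac a\gamma\big(Y+\gamma\tau A^*(I-AY)\big)+\frac b\gamma\big(Y+\gamma\tau(I-YA)A^*\big).$$
It therefore suffices to prove the estimates, with $\gamma=1$, for the two operators
$$U=Y+\tau A^*(I-AY),\qquad V=Y(I-\tau S)+\tau A^*,\qquad\text{where } S=AA^*\ge m^2I .$$
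We have
$$I-AU=(I-\tau S)(I-AY),\qquad I-AV=(I-AY)(I-\tau S).\tag{4.2}$$
Since $\|I-\tau S\|\le1-\tau m^2$ for small $\tau$, part 2 follows.

Let $\|v\|=1$ and $\sigma=\|A^*v\|\ge m$. Uniformly in $v$,
$$\|(I-\tau S)v\|\le1-\tau\sigma^2+O(\tau^2).$$
Hence $\|Vv\|\le\|Y\|-\tau\sigma(\sigma\|Y\|-1)+O(\tau^2)$, which gives part 1 for $V$. The operator $U^*=Y^*(I-\tau A^*A)+\tau A$ has the same form as $V$, with $A^*,Y^*$ in place of $A,Y$. This gives part 1 for $U$.

Next, by (4.2),
$$\|(I-AV)v\|+\mu\|Vv\|\le p\,\|(I-\tau S)v\|+\tau\mu\sigma\le p-\tau\sigma(p\sigma-\mu)+O(\tau^2).$$
As $\sigma(p\sigma-\mu)\ge m(m-\mu)$, part 3 holds for $V$.

It remains to prove part 3 for $U$. Put $u=Yv$, $w=v-Au$ and $n=\|w\|+\mu\|u\|\le p$. If $n\le(1+p)/2$, then $\|(I-AU)v\|+\mu\|Uv\|\le(1+p)/2+O(\tau)$, which is below the required bound for small $\tau$.

Let $n>(1+p)/2$. Since $n\le1+(\|A\|+\mu)\|u\|$, the norm $\|u\|$ is bounded away from zero for such $v$. Put
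$$c=\operatorname{Re}(Au,w),\qquad y=m\|u\|,\qquad\theta=\mu/m\in[0,1],$$
so that $\|w\|+\theta y=n>1$. We have $(I-AU)v=(I-\tau S)w$ and $Uv=u+\tau A^*w$. Therefore, uniformly in such $v$,
$$\|(I-AU)v\|+\mu\|Uv\|\le n-\tau m^2\Big(\|w\|-\frac{\theta c}{y}\Big)+O(\tau^2).$$
We must show that the bracket is at least $1-\theta$.

If $y\ge1/2$, then $\|Au\|\ge y\ge1/2$, and
$$c=\operatorname{Re}(Au,v)-\|Au\|^2\le\|Au\|(1-\|Au\|)\le y(1-y).$$
So the bracket is at least $\|w\|+\theta y-\theta\ge1-\theta$.

If $y<1/2$, then $\|w\|\ge1-\theta/2$, and
$$c=\operatorname{Re}(v-w,w)\le\|w\|(1-\|w\|)\le\theta y\|w\|.$$
So the bracket is at least $(1-\theta^2)(1-\theta/2)\ge1-\theta$. □

The following lemma is a version of [1, Lemmas 4.6, 4.7] for general gains; compare also [12, Lemma 2.5].

**Lemma 4.2** *Let $\|A(t)^{-1}\|\le\beta$ along a solution, and put $\omega=\gamma/\beta^2$. Then*
$$\|Y(t)\|\le\beta+(\|Y_0\|-\beta)_+\,e^{-\omega t}.\tag{4.3}$$
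*If $x(t)$ stays in a ball where $\varphi'$ has Lipschitz constant $k$, then also*
$$D^+\|\Lambda\|\le-\omega\|\Lambda\|+k\|Y\|\dot s.\tag{4.4}$$

**Proof.** We have $Y(t+\tau)=Y(t)+\tau F(A(t),Y(t))+o(\tau)$. By part 1 of Lemma 4.1, the comparison principle applies to $e^{\omega t}(\|Y\|-\beta)-(\|Y_0\|-\beta)_+$ and gives (4.3). Part 2 and the inequality $\|A(t+\tau)-A(t)\|\le k(s(t+\tau)-s(t))$ give (4.4). □

**Lemma 4.3** *Let a solution exist on $[0,\infty)$, with $x(t)$ in a ball where $\varphi'$ has Lipschitz constant $k$. Let $\|A(t)^{-1}\|\le\beta$ and $\int_0^\infty\dot s^2\,dt<\infty$. Then MCNM converges with Newton's rate. Moreover $s(\infty)<\infty$ and, with $y=\max\{\beta,\|Y_0\|\}$ and $\omega=\gamma/\beta^2$,*
$$\|x(t)-x^*\|\le y\eta\exp\Big(\frac{\|\Lambda(0)\|+ky\,s(\infty)}{\omega}-t\Big).\tag{4.5}$$

**Proof.** By Lemma 4.2, $\|Y\|\le y$ and
$$\|\Lambda(t)\|\le\|\Lambda(0)\|e^{-\omega t}+ky\int_0^te^{-\omega(t-\tau)}\dot s(\tau)\,d\tau.\tag{4.6}$$
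By (4.1), $|\dot\ell/\ell+1|\le\|\Lambda\|$. Integrating and using (4.6), we get
$$\Big|\log\frac{e^t\ell(t)}{\eta}\Big|\le\frac{\|\Lambda(0)\|+ky\,s(t)}{\omega}.\tag{4.7}$$
The Cauchy–Schwarz inequality gives $s(t)=O(\sqrt t)$. So $\ell$ is integrable by (4.7), and $\dot s\le y\ell$ gives $s(\infty)<\infty$.

Thus $x(t)$ has a limit $x^*$, and (4.7) shows that $e^t\ell(t)$ lies between two positive constants. In particular $\varphi(x^*)=0$. Estimate (4.5) follows from $\|x(t)-x^*\|\le y\int_t^\infty\ell$. The lower bound in Definition 2.1 follows from $\ell(t)\le\sup\|\varphi'\|\cdot\|x(t)-x^*\|$.

Finally, $\Lambda(t)\to0$ by (4.6). The operators $A(t)$ have uniformly bounded inverses and tend to $\varphi'(x^*)$, so this limit is invertible. Hence $Y=A^{-1}(I-\Lambda)\to\varphi'(x^*)^{-1}$. □

The last lemma is the classical path-lifting argument behind Hadamard's inverse function theorem; see [7].

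**Lemma 4.4** *Let $\varphi'$ be Lipschitz and $\|\varphi'(x)^{-1}\|\le\beta$ in $B(x_0,r)$. Then $\varphi(B(x_0,r))$ contains $B'=B(\varphi(x_0),r/\beta)$. If a continuous curve $x(t)$ in $B(x_0,r)$ starts at $x_0$ and $\varphi(x(t))$ stays in $B'$, then*
$$\|x(t)-x_0\|\le\beta\|\varphi(x(t))-\varphi(x_0)\| .$$

**Proof.** For $f\in B'$ solve $\dot z=\varphi'(z)^{-1}(f-\varphi(x_0))$, $z(0)=x_0$. The speed is at most $\beta\|f-\varphi(x_0)\|<r$, so the solution exists on $[0,1]$. The map $g(f)=z(1)$ is continuous, $\varphi(g(f))=f$, and $\|g(f)-x_0\|\le\beta\|f-\varphi(x_0)\|$.

The set of $t$ with $x(t)=g(\varphi(x(t)))$ contains $0$ and is closed. It is also open, because $\varphi$ is locally injective. So it is the whole interval. □

### 4.2 Proof of Theorem 2.2

By the minimality of $r_*$, $\mu>0$ on $[0,r_*)$. Let $[0,T)$ be the maximal interval on which the solution exists and $s(t)<r_*$. Put
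$$P(t)=p\big(A(t),Y(t),\mu(s(t))\big),\qquad s_1=(\mu_0-\nu)/k .$$
The function $P$ is continuous and $P(0)\le1$. We show that $P\le1$ on $[0,T)$ and deduce the theorem from this.

*Step 1: the residual.* Suppose that $P\le1$ on $[0,t]$. On this interval (4.1) gives
$$\dot\ell\le-\ell+\|\Lambda\lambda\|\le-\mu(s)\|Y\lambda\|=-\mu(s)\dot s .$$
Hence
$$\ell(t)\le\eta-\int_0^{s(t)}\mu(s)\,ds=\int_{s(t)}^{r_*}\mu(s)\,ds.\tag{4.8}$$

*Step 2: the derivative of $P$.* Put
$$d(\tau)=k\big(s(t+\tau)-s(t)\big)+\mu(s(t+\tau))-\mu(s(t))\ge0 .$$
The triangle inequality in (2.1) gives
$$P(t+\tau)\le p\big(A(t),Y(t+\tau),\mu(s(t))\big)+d(\tau)\|Y(t+\tau)\|.\tag{4.9}$$
The function $p$ is Lipschitz in $Y$. So in the first term on the right we may replace $Y(t+\tau)$ by $Y(t)+\tau F(A(t),Y(t))$, with an error $o(\tau)$.

If $s(t)<s_1$, then $d(\tau)=0$ for small $\tau$. Also $\|A(t)-A(0)\|\le ks(t)<\mu_0$, so the Neumann series gives $\|A(t)^{-1}\|\le1/\mu(s(t))$. Part 3 of Lemma 4.1 with $m=\mu=\mu(s(t))$ yields
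$$D^+P(t)\le0\qquad\text{if }P(t)>1,\ s(t)<s_1.\tag{4.10}$$

If $s(t)\ge s_1$, then $\nu=\mu(s(t))>0$, so the second alternative in item 4 of Condition F holds. By (4.3), $\|Y\|\le\beta$, and hence $\dot s\le\beta\ell$. Part 3 of Lemma 4.1 with $m=1/\beta$ and $\mu=\nu$ yields
$$D^+P(t)\le k\beta^2\ell(t)-\frac{\gamma(1-\beta\nu)}{\beta^2}\qquad\text{if }P(t)>1,\ s(t)\ge s_1.\tag{4.11}$$
In both cases
$$\|A(t)^{-1}\|\le1/\mu(s(t)).\tag{4.12}$$

*Step 3: invariance.* Suppose that $P\le1$ on $[0,t_0]$, where $0\le t_0<T$. If $s(t_0)<s_1$, then (4.10) applies in a right neighborhood of $t_0$. If $s(t_0)\ge s_1$, then (4.8) and (2.2) give
$$k\ell(t_0)\le k\eta-\frac{\mu_0^2-\nu^2}{2}<\frac{\gamma(1-\beta\nu)}{\beta^4}.$$
So the right-hand side of (4.11) is negative in a right neighborhood of $t_0$.

In either case the comparison principle extends the inequality $P\le1$ beyond $t_0$. By continuity, $P\le1$ and (4.8) hold on all of $[0,T)$.

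*Step 4: global existence.* From $P\le1$ we get $\|Y\|\le1/\mu(s)$. Since $\mu$ is nonincreasing, (4.8) gives
$$\dot s\le\ell/\mu(s)\le r_*-s .$$
Thus $s(t)\le r_*(1-e^{-t})$. If $T$ were finite, $s$ would stay below a number less than $r_*$, and $Y$ would be bounded. The solution could then be continued past $T$ with $s<r_*$. Hence $T=\infty$, and part 1 is proved.

*Step 5: convergence.* As $s(\infty)\le r_*$, the limit $x^*$ exists and $\|x^*-x_0\|\le r_*$. Also $\int_0^\infty\dot s^2\,dt\le r_*^2$, because $\dot s\le r_*$.

If $s(\infty)=r_*$, then $\varphi(x^*)=0$ by (4.8). Otherwise $\mu(s(\infty))>0$, and $\varphi(x^*)=0$ by (4.12) and Lemma 4.3. This proves part 2.

If $\mu_*>0$, Lemma 4.3 applies with $\beta=y=1/\mu_*$. Since $\|\Lambda(0)\|\le1$, estimate (4.5) gives (2.4). □

### 4.3 Proofs of Corollaries 2.3, 2.5, 2.6

**Proof of Corollary 2.3.** Take $\mu_0=1/\beta_0$ and $\nu=0$. Then $p(\varphi'(x_0),Y_0,\mu_0)\le(1-c)+c=1$. Solving $\mu_0r_*-kr_*^2/2=\eta$, we find
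$$r_*=\frac{2\beta_0\eta}{1+\sqrt{1-2h}}\le r,\qquad\mu_*=\frac{\sqrt{1-2h}}{\beta_0}.$$
So Theorem 2.2 applies. □

**Proof of Corollary 2.5.** Take $\mu_0=(1-\epsilon_0)/\beta$ and $\nu=(1-\epsilon)/\beta$. If $Y_0=0$, then $p(\varphi'(x_0),Y_0,\mu_0)=1$. Otherwise it is at most $\epsilon_0+\mu_0\beta=1$.

The first inequality in (2.5) gives $\eta\le\nu r\le\int_0^r\mu$, and the second is (2.2). Since $\mu_*\ge\nu>0$, all parts of Theorem 2.2 apply. Under (2.6), take $\epsilon_0=0$, $\epsilon$ close to $1$, and $r$ large. □

**Proof of Corollary 2.6.** We claim that in both cases
$$r\ge\beta\eta/(1-\epsilon),\qquad k\beta^4\eta<\gamma\epsilon.\tag{4.13}$$
From $Y_0=A(0)^{-1}(I-\Lambda(0))$ we get $\beta\le(1+\epsilon)\beta_r\le\beta_r/(1-\epsilon)$.

Under (1.4), Lemma 4.4 gives
$$\sup_{B(x_0,r)}\|\varphi\|\ge\frac r{\beta_r}>\frac{\beta\eta}{\beta_r(1-\epsilon)}\ge\frac{\beta^2\eta}{\beta_r^2},$$
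and (4.13) follows.

Under (1.5) we use $M_1\beta_r\ge1$. It gives $\beta\le\sigma$ and $\beta\le2\beta_r\le2M_1\beta_r^2$. Thus the first inequality in (4.13) holds, and
$$k\beta^4\eta\le2kM_1\beta_r^2\sigma^3\eta\le1/4<\epsilon=\gamma\epsilon .$$

Now (4.13) implies (2.5), so Corollary 2.5 applies. (If $k=0$, replace it by a small positive number.) By (2.3) and (4.3), $\|Y\|\le\beta$ and $\dot s\le\beta\eta$. Then (4.4) and (4.13) give $D^+\|\Lambda\|\le-\omega(\|\Lambda\|-\epsilon)$, so $\|\Lambda\|\le\epsilon$. □

### 4.4 Proof of Theorem 3.1

Put $u=Y\lambda=-\dot x$. For $b=0$,
$$\dot\lambda=-Au,\qquad\dot u=aA^*(\lambda-Au)-YAu .$$
These equations contain no second derivative of $\varphi$. They describe a motion in the potential $a\|\varphi(x)\|^2/2$ with velocity-dependent forces, as in Polyak's heavy ball method [9]. This suggests the energy
$$E=\|\lambda\|^2+a^{-1}\|u\|^2 .$$
In its derivative the terms $\operatorname{Re}(Au,\lambda)$ cancel:
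$$\tfrac12\dot E=-\|Au\|^2-a^{-1}\operatorname{Re}(YAu,u)\le-\Big(1-\frac{\beta\|Y\|}{a}\Big)\|Au\|^2.\tag{4.14}$$
Here we used $\|u\|\le\beta\|Au\|$.

Assume alternative 2 of Condition G. While $x(t)\in B(x_0,r)$, we have $\|Y\|\le\beta$ by (4.3), so $E$ does not increase. By (3.1),
$$\|\lambda(t)-\lambda(0)\|\le\eta+\sqrt{E(0)}<r/\beta .$$
Lemma 4.4 gives $\|x(t)-x_0\|\le\beta(\eta+\sqrt{E(0)})<r$. Hence the solution exists for all $t\ge0$. Integration of (4.14) gives
$$\int_0^\infty\|u\|^2\,dt\le\frac{\beta^2E(0)}{2(1-\beta^2/a)},$$
and Lemma 4.3 applies.

Assume alternative 1. By (4.3), $\|Y\|\le y=\max\{\beta,\|Y_0\|\}$. The identity in (4.14) gives
$$\tfrac12\dot E\le-\|Au\|^2+\frac ya\|Au\|\,\|u\|\le\frac{y^2}{4a^2}\|u\|^2\le\frac{y^2}{4a}E .$$
Lemma 4.4, with $r$ arbitrarily large, gives $\|x(t)-x_0\|\le\beta(\eta+\sqrt{E(t)})$. So the solution is bounded on bounded time intervals and exists for all $t\ge0$.

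Since $a>\beta^2$, (4.3) provides $t_1$ and $c<1$ such that $\beta\|Y(t)\|/a\le c$ for $t\ge t_1$. By (4.14), $E$ does not increase after $t_1$, and $\int_0^\infty\|u\|^2\,dt<\infty$. Thus the trajectory lies in a ball, and Lemma 4.3 applies again. □

### 4.5 Proof of Theorem 3.2

We use two elementary facts.

(i) If $(x,Y)$ solves (1.3) for $(\varphi,a,b)$ and $c>0$, then $(x,Y/c)$ solves it for $(c\varphi,a/c^2,b/c^2)$.

(ii) Every real square matrix with positive determinant equals $\psi'(0)$ for a smooth diffeomorphism $\psi$ which fixes $0$ and is the identity outside a prescribed ball about $0$. Indeed, by polar decomposition the matrix has the form $e^{X_1}e^{X_2}$ with real $X_j$. Cut off the vector fields $x\mapsto X_jx$ away from $0$ and compose their time-one maps.

Below $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$.

**Proof of part 1.** Use cylindrical coordinates $(\varrho,x_3,\vartheta)$. By (ii) there is a diffeomorphism $\Psi$ of the half-plane $\varrho>0$, equal to the identity outside a compact set, with $\Psi(1,0)=(1,0)$ and $\Psi'(1,0)=\operatorname{diag}(-1/2,-1)$. Let $\chi$ be a smooth function with compact support in this half-plane such that $\chi(1,0)=0$ and $\nabla\chi(1,0)=(2,0)$. Define
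$$\varphi:(\varrho,x_3,\vartheta)\mapsto\big(\Psi(\varrho,x_3),\ \vartheta+\chi(\varrho,x_3)\big).$$
This diffeomorphism is the identity near the axis and outside a compact set, so $\varphi\in\mathcal F(\beta_1)$ for some $\beta_1$. It fixes $e_1$ and commutes with the rotations $e^{tJ}$ about the axis. Put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\oplus0,\qquad A_0=\varphi'(e_1)=\begin{pmatrix}-1/2&0\\2&1\end{pmatrix}\oplus(-1),\qquad Y_0=\begin{pmatrix}0&2/3\\-1/6&-1/2\end{pmatrix}\oplus(-1).$$
Direct multiplication gives
$$-Y_0e_1=\tfrac16Je_1,\qquad\tfrac12A_0^*(I-A_0Y_0)=\tfrac1{12}\begin{pmatrix}-1&1\\1&1\end{pmatrix}\oplus0=\tfrac16(JY_0-Y_0J).$$
Hence
$$x(t)=e^{tJ/6}e_1,\qquad Y(t)=e^{tJ/6}Y_0e^{-tJ/6}$$
is a periodic solution for $a=1/2$, $b=0$. By (i), for every $a>0$ there is such an example in $\mathcal F(\beta_1\sqrt{2a})$. So we may take $c_0=1/(2\beta_1^2)$. □

**Proof of parts 2 and 3.** We construct a map with periodic derivative. A fast trajectory drives $Y$ towards an equilibrium of the averaged equation, and we arrange that this equilibrium has negative determinant while $\det\varphi'>0$. It then pushes $x$ further out. The comparison with the averaged equation uses the standard change of variables of averaging theory [3].

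Fix $\alpha=a/\gamma$ and $\alpha'=b/\gamma$ in $(0,1)$.

*Step 1: the map.* For large $M$ choose a smooth $1$-periodic function $q$ with
$$q\le\tfrac34,\qquad\int_0^1q=\tfrac12,\qquad\int_0^1(1+q^2)=M .$$
One can take $q=(3-\chi)/4$, where $\chi\ge0$ is a narrow periodic bump of mean $1$. Put
$$\varphi_1(x)=\Big(x_1+x_2,\ \int_0^{x_1}q+x_2,\ x_3\Big),\qquad\varphi_1'(x)=A_1(x_1)=\begin{pmatrix}1&1\\q(x_1)&1\end{pmatrix}\oplus1 .$$
The function $x_1-\int_0^{x_1}q$ has derivative at least $1/4$, so $\varphi_1$ is a diffeomorphism. The inverse of the $2\times2$ block has Frobenius norm $\sqrt{3+q^2}/(1-q)\le8$. Thus $\varphi_1\in\mathcal F(8)$.

Let $\bar A$ be the mean of $A_1$ over a period. Then $\det\bar A=1/2$, and $\varphi_1(x)-\bar Ax$ is bounded.

*Step 2: the averaged equilibrium.* Let $\Phi(\theta,Y)=\gamma^{-1}F(A_1(\theta),Y)$. Its mean in $\theta$ is $\bar\Phi(Y)=\bar A^*-\mathcal MY$, where
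$$\mathcal MY=\alpha\left[\begin{pmatrix}M&3/2\\3/2&2\end{pmatrix}\oplus1\right]Y+\alpha'\,Y\left[\begin{pmatrix}2&3/2\\3/2&M\end{pmatrix}\oplus1\right].$$
The two matrices in brackets are the means of $A_1^*A_1$ and $A_1A_1^*$. Therefore $\mathcal M$ is symmetric for the Frobenius scalar product, and $\mathcal M\ge1/64$.

It follows that $W=\mathcal M^{-1}\bar A^*$ is bounded uniformly in $M$. It has the form $W=(w_{ij})_{i,j=1}^2\oplus1$, where
$$\begin{aligned}
(\alpha M+2\alpha')w_{11}+\tfrac32(\alpha w_{21}+\alpha'w_{12})&=1,&\qquad Mw_{12}+\tfrac32(\alpha w_{22}+\alpha'w_{11})&=\tfrac12,\\
(2\alpha+\alpha'M)w_{22}+\tfrac32(\alpha w_{12}+\alpha'w_{21})&=1,&2w_{21}+\tfrac32(\alpha w_{11}+\alpha'w_{22})&=1 .
\end{aligned}$$
Since $\alpha,\alpha'>0$, the two equations on the left give $w_{11},w_{22}=O(M^{-1})$. The other two then give $w_{12}=1/(2M)+O(M^{-2})$ and $w_{21}=1/2+O(M^{-1})$. Hence
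$$\det W=-\frac1{4M}+O(M^{-2}).$$

Fix $M$ so large that $\det W<0$ and $w_{21}+w_{22}>0$. The $2\times2$ block of $W\bar A$ has negative determinant. So it has eigenvalues $-\kappa<0<\kappa'$, with eigenvectors $f$ and $f'$. Its $(2,2)$ entry is $w_{21}+w_{22}>0$, so $f$ is not a multiple of $e_2$. We normalize $f$ to have first coordinate $1$.

Put
$$W(t)=(w_{ij})\oplus\big(1-(1+\kappa/2)e^{-\gamma t}\big).$$
Then $\dot W(t)=\gamma\bar\Phi(W(t))$ and $\det W(0)>0$. In the basis $f,f',e_3$ the matrix $-W(t)\bar A$ is diagonal. Its first entry is $\kappa$, and the other two are at most $\kappa/2$.

*Step 3: the initial data.* For a positive integer $N$ put
$$x_0=Nf,\qquad Y_0=W(0),\qquad\varphi(x)=\varphi_1\big(x_0+\psi(x-x_0)\big).$$
For part 2, let $\psi$ be the identity. For part 3, use (ii) to choose $\psi$, equal to the identity outside the unit ball, with $\psi(0)=0$ and $\psi'(0)=A_1(0)^{-1}W(0)^{-1}$. In the latter case $Y_0=\varphi'(x_0)^{-1}$, because $A_1(N)=A_1(0)$.

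In both cases $\varphi'$, $\varphi''$, $(\varphi')^{-1}$ and $\varphi(x)-\bar Ax$ are bounded independently of $N$ and $\gamma$. From now on $C$ and the constants in $O(\cdot)$ depend only on $\alpha$.

*Step 4: the motion of $x$.* Write $x=\xi f+\zeta_1f'+\zeta_2e_3$ and $\zeta=(\zeta_1,\zeta_2)$. Let $0<\delta<1$ and $N\ge\delta^{-2}$. Consider any interval $[0,T]$ on which the solution exists and
$$\xi\ge N/2,\qquad|\zeta|\le\delta\xi,\qquad\|Y(t)-W(t)\|\le\delta^2.\tag{4.15}$$
These inequalities are strict at $t=0$. On such an interval $\dot x=-W(t)\bar Ax+O(\delta^2\xi)$, so
$$\dot\xi=\kappa\xi+O(\delta^2\xi),\qquad D^+|\zeta|\le\tfrac\kappa2|\zeta|+C\delta^2\xi,\qquad\dot x_1=\kappa\xi+O(\delta\xi).$$
For small $\delta$ we get $\dot\xi\ge3\kappa\xi/4$ and
$$D^+\frac{|\zeta|}{\xi}\le-\frac\kappa4\,\frac{|\zeta|}{\xi}+C\delta^2 .$$
We can therefore fix $\delta$, depending only on $\alpha$, so that on $[0,T]$
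$$\xi\ge Ne^{3\kappa t/4},\qquad|\zeta|\le\delta\xi/2,\qquad\dot x_1\ge\kappa\xi/2.\tag{4.16}$$

In particular, $\|x(t)-x_0\|\le1$ is possible only for $t\le C/N$. Outside this ball $\varphi=\varphi_1$, so
$$\dot Y=\gamma\Phi(x_1,Y)+O(\gamma)\mathbf 1_{\{t\le C/N\}}.\tag{4.17}$$
We also have $\dot Y=O(\gamma)$ and
$$\ddot x=-\dot Y\varphi(x)-Y\varphi'(x)\dot x=O\big((1+\gamma)\xi\big).$$

*Step 5: the motion of $Y$.* The function
$$G(\theta,Y)=\int_0^\theta\big(\Phi(\theta',Y)-\bar\Phi(Y)\big)\,d\theta'$$
is $1$-periodic in $\theta$ and affine in $Y$. So $G$ and $\partial_YG$ are bounded under (4.15). Put
$$Z=Y-W(t)-\frac{\gamma\,G(x_1,Y)}{\dot x_1}.$$
Then $Z(0)=0$, because $x_1(0)=N$ is an integer. By (4.16), (4.17) and the bounds on $\dot Y$ and $\ddot x$,
$$\begin{aligned}\dot Z&=-\gamma\mathcal M\big(Y-W(t)\big)-\frac{\gamma\,\partial_YG\,\dot Y}{\dot x_1}+\frac{\gamma\,G\,\ddot x_1}{\dot x_1^2}+O(\gamma)\mathbf 1_{\{t\le C/N\}}\\
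&=-\gamma\mathcal MZ+O\Big(\frac{\gamma(1+\gamma)}{N}\Big)+O(\gamma)\mathbf 1_{\{t\le C/N\}}.\end{aligned}$$
Since $\mathcal M\ge1/64$, variation of constants gives $\|Z\|\le C(1+\gamma)/N$. Therefore
$$\|Y(t)-W(t)\|\le C_1(1+\gamma)/N\quad\text{on }[0,T],\tag{4.18}$$
where $C_1\ge1$ depends only on $\alpha$.

*Step 6: conclusion.* Let $N$ be the least integer not smaller than $2C_1\delta^{-2}(1+\gamma)$. By (4.16) and (4.18), the inequalities (4.15) are strict on every interval $[0,T]$ on which they hold. They also exclude blow-up, since $Y$ is bounded and $\varphi$ grows at most linearly. Hence they hold for all $t\ge0$, and $\|x(t)\|\to\infty$ by (4.16).

Since $\eta=\|\varphi_1(Nf)\|\le C(1+\gamma)$, part 3 is proved. The choice $\psi=\mathrm{id}$ proves part 2 for $\beta=8$ and all $a,b>0$. For general $\beta$, put $c=8/\beta$, take this example with gains $c^2a$ and $c^2b$, and apply (i). □

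The normalization used in Remark 2.4 c) is the usual one in the affine invariant form of Kantorovich's theorem [4].

## References

[1] R. Airapetyan, *Continuous Newton method and its modification,* Applicable Analysis, **73** (1999), pp. 463–484.

[2] R.G. Airapetyan, I.V. Puzynin, *Newtonian iterative scheme with simultaneous iterations of inverse derivative,* Comp. Phys. Comm., **102** (1997), pp. 97–108.

[3] N.N. Bogoliubov, Y.A. Mitropolsky, *Asymptotic Methods in the Theory of Non-Linear Oscillations,* Gordon and Breach, 1961.

[4] P. Deuflhard, G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods,* SIAM J. Numer. Anal., **16** (1979), pp. 1–10.

[5] M.K. Gavurin, *Nonlinear functional equations and continuous analogs of iterative methods,* Izv. Vuzov. Ser. Matematika, **5** (1958), pp. 18–31.

[6] N.H. Getz, J.E. Marsden, *A dynamic inverse for nonlinear maps,* in Proceedings of the 34th IEEE Conference on Decision and Control, 1995.

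[7] F. John, *On quasi-isometric mappings, I,* Comm. Pure Appl. Math., **21** (1968), pp. 77–110.

[8] L.V. Kantorovich, G.P. Akilov, *Functional Analysis,* Pergamon Press, 1982.

[9] B.T. Polyak, *Some methods of speeding up the convergence of iteration methods,* USSR Comput. Math. Math. Phys., **4** (1964), N 5, pp. 1–17.

[10] A.G. Ramm, *Dynamical systems method for solving operator equations,* arXiv:math/0301378.

[11] A.G. Ramm, A.B. Smirnova, *Continuous regularized Gauss-Newton-type algorithm for nonlinear ill-posed equations with simultaneous updates of inverse derivative,* arXiv:math-ph/0103042.

[12] A.G. Ramm, A.B. Smirnova, A. Favini, *Continuous modified Newton's-type method for nonlinear operator equations,* Ann. Mat. Pura Appl., **182** (2003), pp. 37–52; arXiv:math/0302002.

[13] S. Ulm, *On iterative methods with the successive approximation of the inverse operator,* Izv. AN Est. SSR, Ser. Fizika, Matematika, **16** (1967), pp. 403–411.
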